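# End-to-End Private ML Training under Approximate Homomorphic Encryption: Neural Networks, No Flooding, and Server-Generated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that noisy gradient descent, run under approximate homomorphic encryption such as CKKS, is differentially private against the training server, even after the server sees the published model. No convexity is needed, so neural networks with smooth activations are covered. Logarithmic precision suffices, whereas flooding the accumulated error at decryption can require a number of bits linear in the number of steps.

Our first theorem shows that encrypted noise uploaded by the client already hides the key-dependent error of every step. Our second shows that this upload can be avoided. The server can generate the noise for polynomially many steps from coins it knows, at multiplicative depth zero, by adding Gaussians to ciphertext masks or by applying public random matrices to one encrypted seed. Under subexponential hardness, seed dimension $\tilde O(m^2)$ suffices for a model with $m$ parameters, and the exponent is optimal for this generator. With many clients, only the last step's noise grows with their number. The main tool is a Goldreich–Levin-type theorem for Gaussian linear forms.

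## 1 Introduction

A client who outsources training faces two observers: the server that computes the model, and the public that receives it. Fully homomorphic encryption (FHE) is meant to handle the first and differential privacy (DP) the second.

Zhou et al. (2026) combine the two. Their client uploads encrypted data and encrypted Gaussian noise, the server runs a polynomial version of noisy gradient descent, and the client decrypts and publishes the result. They prove privacy and convergence for smooth convex linear models in exact arithmetic, and they leave neural networks open. Three obstacles separate this from a general end-to-end guarantee.

**The server also sees the model.** Encrypted training is usually implemented in the approximate scheme CKKS (Cheon et al., 2017), whose numerical errors depend on the secret key. A ciphertext together with its exact decryption reveals the key (Li and Micciancio, 2021), and hence the database. Separate guarantees for the two observers therefore do not suffice.

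**Errors accumulate.** The established defense floods the decrypted value with noise that exceeds the error of the whole computation (Li et al., 2022). A non-convex gradient step can expand distances by a factor $\Lambda>1$. After $T$ steps the error can have grown by $\Lambda^T$, so this defense calls for $T\log_2\Lambda$ bits of precision.

**Someone must supply the noise.** Uploading it costs $Tm$ encrypted numbers. Zhou et al. note that with several clients the variance grows linearly in their number, unless the server runs an expensive encrypted sampler. Noise that the server simply adds to the plaintext gives no protection against the server.

### 1.1 Related Work

**Security of approximate decryption.** Li et al. (2022) give nearly matching bounds on the flooding needed for IND-CPA$^{\mathrm D}$ security. Kluczniak and Santato (2025) treat circuit privacy and threshold decryption. Divergence arguments reduce flooding in other lattice settings (Bai et al., 2015; Boudgoust and Scholl, 2023), and Passelègue and Stehlé (2024) sanitize the final ciphertext. These methods act on the final error. We control errors one step at a time and aim at computational DP (Mironov et al., 2009), which tolerates a small multiplicative slack. Our first proof uses the additive structure behind the key-dependent-message security of LWE (Applebaum et al., 2009).

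**Generating DP noise.** Dwork et al. (2006) generate noise by multiparty computation. Ogilvie (2023) asks whether the native noise of CKKS gives DP for free, identifies its data dependence as a barrier, and studies ridge regression. Hint-LWE (Kim et al., 2023) handles noisy linear leakage on a key. In our setting the leakage is nonlinear, and the number of linear forms may far exceed the key dimension.

**Proof techniques.** Our second proof turns a distinguisher into a predictor, following Goldreich and Levin (1989). It pays for leakage by guessing it, as in Dodis et al. (2010). It uses the Föllmer drift (see Lehec, 2013). A related static fact is that random sections of a large set have nearly the expected measure (Klartag and Regev, 2011).

### 1.2 Our Contributions

**Privacy against the Server without Flooding:** With uploaded noise, one fresh encryption error at decryption is enough. The arithmetic error of a step counts only as a small increase in that step's sensitivity. (Sec. 3)

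**Server-Generated Noise at Depth Zero:** Public random linear forms of one hidden vector can replace the noise of every step but the last. The hidden vector may be the secret key itself. (Sec. 4)

**Neural Networks and Convergence:** The published model has nearly the law of exact DP gradient descent, so high-probability convergence and accuracy guarantees carry over. This answers the open question of Zhou et al. for smooth networks with any fixed number of layers. (Sec. 5)

**Many Clients:** Each client is protected against the server and all other clients together, with the noise of a single client in every step but the last. (Sec. 5)

## 2 Notation and Background

The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices, and $\log$ is natural. The security parameter is $\lambda$, and negl denotes a negligible function of it. A *test* is a polynomial-size circuit family with output in $\{0,1\}$. The quantities $m,n,N,T,\Lambda,B/\sigma,\sigma/\zeta,1/\gamma$ below are at most polynomial in $\lambda$. Gaussians can be sampled to error $2^{-\mathrm{poly}(\lambda)}$ for any polynomial, and we treat such samples as exact. All parties follow the protocol.

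### 2.1 Noisy Iterations

For a database $D$ of $N$ records and a public $w_0\in\mathbb R^m$, the *ideal iteration* is
$$w_{t+1}=G_t(w_t;D)+\chi_t,\qquad \chi_t\sim\mathcal N(0,\sigma^2I_m),\qquad 0\le t<T.\tag{1}$$
Each $G_t$ is $\Lambda$-Lipschitz in $w$ and satisfies $\|G_t\|\le B$. We often omit $D$.

The main example is projected DP gradient descent (DP-GD), with clipping as in Abadi et al. (2016). Writing $\mathsf{Cp}(x,C)=\min\{1,C/\|x\|\}\,x$ and $f_i$ for the loss on record $i$, it is
$$G_t(w;D)=\bar w-\frac\eta N\sum_{i=1}^N\mathsf{Cp}(\nabla f_i(\bar w),C),\qquad \bar w=\mathsf{Cp}(w,B_0).\tag{2}$$

### 2.2 Privacy against Efficient Observers

Let $h_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$, where $\Phi$ is the standard normal distribution function.

**Definition 2.1.** Write $X\approx_\mu Y$ if the acceptance probabilities $p_X,p_Y$ of every test satisfy $p_X\le h_\mu(p_Y)+\mathrm{negl}$ and $p_Y\le h_\mu(p_X)+\mathrm{negl}$. Let $\mathsf{View}(D)$ consist of the server's messages and coins together with the published model. A protocol is *end-to-end $\mu$-GDP* if $\mathsf{View}(D)\approx_\mu\mathsf{View}(D')$ whenever $D,D'$ differ in one record.

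With unbounded tests and no negl term, this is Gaussian DP (GDP; Dong et al., 2022). The function $h_\mu$ is concave, $h_\mu(x)\le e^{\mu^2/2}\sqrt x$, and $h_\mu\circ h_{\mu'}=h_{\mu+\mu'}$. Hence $X\approx_\mu Y\approx_{\mu'}Z$ implies $X\approx_{\mu+\mu'}Z$ for bounded $\mu,\mu'$. The Gaussian tail bound gives, for every $\kappa>0$,
$$h_\mu(x)\le e^{\mu\sqrt{2\kappa}+\mu^2/2}\,x+e^{-\kappa}.\tag{3}$$

**Lemma 2.2 (Adaptive composition; Dong et al., 2022).** Let two experiments with at most $T$ rounds differ only as follows. In round $t$, one draws a vector from $\mathcal N(y_t,\sigma^2I)$ and the other from $\mathcal N(y_t',\sigma^2I)$, where $y_t,y_t'$ are functions of the history with $\|y_t-y_t'\|\le\rho\sigma/\sqrt T$. Then the two means $p,p'$ of any $[0,1]$-valued function of the transcript satisfy $p\le h_\rho(p')$ and $p'\le h_\rho(p)$.

In particular, (2) has sensitivity $\Delta=2\eta C/N$ and is $\mu$-GDP with $\mu=\Delta\sqrt T/\sigma$.

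### 2.3 Approximate Homomorphic Encryption

A scheme has *precision $p$* if, except with negligible probability, encryption and each gate introduce error at most $2^{-p}$ on values in a prescribed polynomial range. CKKS with bootstrapping is the standard example (Cheon et al., 2017, 2018). Multiplicative depth counts products of two ciphertexts.

LWE and ring-LWE schemes have the following *lattice form*.

- Plaintexts lie in a lattice $\mathcal L\subset\mathbb R^m$. Rounding $\lfloor\cdot\rceil$ to $\mathcal L$ commutes with shifts by $\mathcal L$.
- A ciphertext is a pair $(a,b)\in\mathcal A\times\mathcal L/q\mathcal L$, where $\mathcal A$ is a finite abelian group. The key is a homomorphism $s:\mathcal A\to\mathcal L/q\mathcal L$.
- The *mask* is $a$ and the *phase* is $b+s(a)$. The map $\mathsf{Dec}$ returns the shortest representative of the phase. We write $[a,x]$ for the ciphertext with mask $a$ and phase $x$.
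- An encryption of $x$ is $[a,\lfloor x\rceil+e]$. In secret-key mode, $a$ is uniform and $e\sim\mathcal D_{\rm err}$ is independent of it. In public-key mode, the law of $(a,e)$ depends on the keys but not on $x$.

Unused plaintext coordinates count toward $m$ and also receive noise. We set $G_t=0$ on them.

**Assumption 2.3.** The two modes are jointly IND-CPA secure given the public material $\mathsf{pk}$, including evaluation keys. Public-key masks are pseudorandom given $(\mathsf{pk},s)$.

For CKKS this is ring-LWE with the usual circular-security assumption. A public-key mask is itself a ring-LWE sample under a fresh secret.

## 3 Privacy of Training with Uploaded Noise

Let $\mathsf{Eval}_t$ be the public procedure that evaluates an approximation of $G_t$ on the encrypted data, including any bootstrapping.

> **Algorithm 1: Training with uploaded noise.**
> 1. The client uploads $\mathsf{pk}$, an encryption of $D$, and encryptions $\nu_t$ of independent $\chi_t\sim\mathcal N(0,\sigma^2I_m)$.
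> 2. The server sets $c_0=(0,\lfloor w_0\rceil)$. For $t=0,\dots,T-1$ it computes $c_t'=\mathsf{Eval}_t(c_t)$ and $c_{t+1}=c_t'+\nu_t$.
> 3. The client draws $e\sim\mathcal D_{\rm err}$ and publishes $\hat w=\mathsf{Dec}(c_T)-e$.

Apart from the small term $e$, this is the workflow of Zhou et al.

**Assumption 3.1 (One-step accuracy).** Rounding moves a vector by at most $\zeta$. Except with negligible probability, encryption errors in both modes have norm at most $\zeta$, no phase wraps around modulo $q$, and for all $t$,
$$\|\mathsf{Dec}(c_t')-G_t(\mathsf{Dec}(c_t))\|\le\zeta .$$

This error includes the polynomial approximation, and it may depend on the key and the data in any way. Throughout, we put
$$\rho=(2\Lambda+3)\,\zeta\sqrt T/\sigma .$$

**Theorem 3.2.** Suppose Assumptions 2.3 and 3.1 hold and $\rho=O(1)$. There is an efficiently samplable $V$, whose law does not depend on $D$, such that Algorithm 1 satisfies
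$$\mathsf{View}(D)\approx_\rho(V,\lfloor w_T\rceil),$$
where $w_T$ is drawn from (1) independently of $V$. The relation $\hat w\approx_\rho\lfloor w_T\rceil$ holds even for unbounded tests. If $D\mapsto w_T$ is $\mu$-GDP with $\mu=O(1)$, then Algorithm 1 is end-to-end $(\mu+2\rho)$-GDP.

Appendix A contains the proof.

**Remark 3.3 (Precision).** For DP-GD, $\rho/\mu=(2\Lambda+3)\zeta/\Delta$, so $T$ cancels. It suffices that $\Lambda$ times the error of one step be small compared with the influence of one record. The encrypted and exact trajectories may separate completely, but their laws stay close.

**Remark 3.4 (Why IND-CPA alone is not enough).** Consider the data-independent map $G(w)=2w$ on $\mathbb R/\mathbb Z$. Modify an exact FHE scheme so that encrypting $(D,\chi)$ first adds $2^{-T}$ to $\chi_0$ with probability $1/2$. This flips the leading binary digit of $w_T$. Append to the ciphertext the XOR of that digit with a bit of $D$. The appended bit is uniform for every message, so the scheme remains IND-CPA secure, and its error is $2^{-T}$. Yet the published model reveals the data bit.

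## 4 Privacy of Training with Server-Generated Noise

Now the client holds a unit vector $z\in\mathbb R^n$, the *seed*. Its upload $U$ contains the public keys and encrypted data, and lets the server add linear functions of $z$ to a ciphertext. The scheme need not have lattice form.

> **Algorithm 2: Training with server-generated noise.**
> 1. The client uploads $U$.
> 2. The server draws $R_0,\dots,R_{T-2}\in\mathbb R^{m\times n}$ with independent $\mathcal N(0,1)$ entries, and sets $R_{T-1}=0$.
> 3. Starting from an encoding $c_0$ of $w_0$, it computes $c_{t+1}$ from $(U,c_t,R_t)$ by evaluating $w\mapsto G_t(w;D)+\sigma R_tz$.
> 4. The client publishes $\hat w=\mathsf{Dec}(c_T)+\chi$, where $\chi\sim\mathcal N(0,\sigma^2I_m)$.

The server knows $R=(R_t)_t$. From its viewpoint the noise it generated lies in a known subspace of dimension at most $n$, which may be far smaller than $Tm$. The trajectory is then not private: publishing it could reveal $z$ by linear regression. Privacy will come from the fact that only the endpoint is published.

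**Assumption 4.1.** Uploads for different databases are computationally indistinguishable. Except with negligible probability, $\|\mathsf{Dec}(c_0)-w_0\|\le\zeta$ and, for all $t$,
$$\|\mathsf{Dec}(c_{t+1})-G_t(\mathsf{Dec}(c_t))-\sigma R_tz\|\le\zeta .$$

**Definition 4.2.** The seed is *$(\gamma,\kappa)$-hidden* if every polynomial-size circuit family $\mathsf P$ that outputs a unit vector satisfies
$$\Pr\big[\langle\mathsf P(U),z\rangle^2\ge\gamma\big]\le\mathrm{poly}(\lambda)\,e^{-\kappa}.$$

**Theorem 4.3.** Let $\ell=\log^2\lambda$ and $\kappa=m\log(B/\sigma+\ell)+\ell$. Suppose Assumption 4.1 holds, the seed is $(\gamma,\kappa)$-hidden, and
$$\epsilon':=4\rho\sqrt\kappa+8\sqrt{\gamma\ell\kappa}\le1 .$$
Let $w_T$ be drawn from (1) independently of $(U,R)$. The acceptance probabilities of any test on $(U,R,\hat w)$ and on $(U,R,w_T)$ satisfy
$$p_{\rm real}\le e^{\epsilon'}p_{\rm ideal}+\mathrm{negl},\qquad p_{\rm ideal}\le e^{\epsilon'}p_{\rm real}+\mathrm{negl}.$$
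Also $\hat w\approx_\rho w_T$, even for unbounded tests. If $D\mapsto w_T$ is $(\epsilon,\delta)$-DP with $\epsilon=O(1)$, then the view in Algorithm 2 is $(\epsilon+2\epsilon',\,e^{\epsilon'}\delta+\mathrm{negl})$-DP against all tests.

Appendix B contains the proof. The term $\sqrt{\gamma\ell\kappa}$ carries no factor of $T$. A step-by-step hybrid argument would lose such a factor.

**Proposition 4.4 (Hidden seeds).**

(a) *Encrypted seed.* Fix $d\ge1$. Let $U$ contain encryptions of independent uniform $z_1,\dots,z_d\in\{\pm n_0^{-1/2}\}^{n_0}$, and put $z=z_1\otimes\dots\otimes z_d$. If tests have IND-CPA advantage at most $e^{-\kappa}$, then $z$ is $(e^2(\kappa/n_0)^d,\kappa)$-hidden.

(b) *The key as seed.* Let $s\in\{\pm1\}^n$ be a uniform LWE key and put $z=s/\sqrt n$. Suppose that, given either half of $s$, tests distinguish $U$ from a string independent of $s$ with advantage at most $e^{-\kappa}$. Then $z$ is $(8\kappa/n,\kappa)$-hidden.

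For data ciphertexts, the hypothesis of (b) is LWE with a sign secret in dimension $n/2$. For evaluation keys it is a circular-security assumption. An advantage of $e^{-\kappa}$ follows from subexponential hardness when the lattice dimension is a large enough polynomial in $m$.

**Remark 4.5 (Parameters).** In (a) with $d=1$, and in (b), dimension $n=\tilde O(m^2/\epsilon'^2)$ suffices and no ciphertexts are multiplied to make the noise. For larger $d$, the uploaded seed has only $\tilde O(m^{1+1/d}/\epsilon'^{2/d})$ entries. The server expands it once, at depth $\lceil\log_2d\rceil$.

**Remark 4.6 (Noise from the ciphertext itself).** In (b), take $\mathcal L=2^{-p}\mathbb Z^m$ and masks $A\in\mathbb Z_q^{m\times n}$, with $s(A)=2^{-p}As$. The server adds the integer rounding of $2^p\sigma R_t/\sqrt n$ to $A$. This shifts the phase by $\sigma R_tz$, up to an error of norm at most $2^{-p}n\sqrt m$. Thus perturbing a ciphertext in the clear gives privacy against the party that perturbed it. The noise has the same form as rescaling noise, namely a short random vector times the key.

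**Remark 4.7 (Optimality).** If $n=o(m^2)$, then for some iteration a test distinguishes $(R,\hat w)$ from $(R,w_T)$ with advantage $1-o(1)$, whatever the law of $z$. See Appendix B.6.

## 5 Neural Networks and Multiple Clients

Consider a feedforward network with a fixed number of layers, $m$ weights, features in $[-1,1]$ and labels $y\in\{0,1\}$. Let $\psi$ be the activation, and let $\phi_y$ be the loss as a function of the last pre-activation. Assume that $\psi,\psi',\phi_0',\phi_1'$ are Lipschitz. This includes sigmoid, tanh, softplus and GELU activations with the logistic or squared loss. The following lemma is routine approximation theory.

**Lemma 5.1.** Let $P\ge2$ bound $m,N,\eta,B_0^{\pm1},C^{\pm1}$ and $1/\zeta$, where $\zeta\le1$. There are a constant $c$ and an arithmetic circuit of size $P^{O(1)}$ and multiplicative depth $O(\log P)$ with the following property. If $\|w\|_\infty\le P$ and every input and gate is perturbed by at most $P^{-c}$, then all wires are bounded by $P^{O(1)}$ and the output is within $\zeta$ of (2).

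**Corollary 5.2.** Let the training parameters and their reciprocals be at most polynomial in $\lambda$, and fix any inverse-polynomial target for $\rho$. Both algorithms meet their accuracy assumptions for (2) with depth $O(\log\lambda)$ per step and precision $O(\log\lambda)$. The published model is within $\rho+\mathrm{negl}$ in total variation of the output of exact DP-GD (rounded to $\mathcal L$ for Algorithm 1).

Next, let $J$ clients share a lattice key additively, $s=\sum_js_j$. Each uploads its encrypted records and an encrypted uniform vector in $\{\pm1\}^n$. The server forms the entrywise product of these vectors once, at depth $\lceil\log_2J\rceil$, divides it by $\sqrt n$, and uses it as the seed of Algorithm 2. To open $c_T=(a,b)$, client $j$ publishes $s_j(a)+\lfloor\chi^{(j)}\rceil$ with $\chi^{(j)}\sim\mathcal N(0,\sigma^2I_m)$.

**Corollary 5.3.** Suppose the accuracy condition of Assumption 4.1 holds, and that tests have IND-CPA advantage at most $e^{-\kappa}$ given the key-generation view of any $J-1$ clients. Take $\gamma=e^2\kappa/n$ and assume $\epsilon'\le1$. Then each client's records have the DP guarantee of Theorem 4.3 against the server and all other clients together. The noise variance is $\sigma^2$ in every step except the last, where it is $J\sigma^2$.

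These three statements are proved in Appendix C.

## 6 Discussion and Limitations

The noise that makes training private also hides the errors of approximate encryption, and the server can produce that noise with linear operations. Exact FHE could reach end-to-end DP by emulating fixed-point arithmetic, a pseudorandom generator and a sampler. Our protocols need none of these emulations.

The guarantees have a multiplicative slack, so they are not IND-CPA$^{\mathrm D}$ security and do not contradict the lower bound of Li et al. (2022). We do not treat malicious servers. Minibatches chosen in the clear give no subsampling amplification against the server.

Corollary 5.2 uses polynomial clipping, has constants that depend on the number of layers, and excludes exact ReLU. Algorithm 2 needs stronger hardness and $mn$ scalar operations per step, so it suits small models trained for many steps. Algorithm 1 has neither cost. We report no experiments.

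## Impact Statement

These results identify when a model trained under approximate encryption can be published without exposing its data to the server. A deployment must verify the one-step error bound and must keep the client's final randomization.

## A Proof of Theorem 3.2

We must show that $\mathsf{View}(D)\approx_\rho(V,\lfloor w_T\rceil)$. IND-CPA security cannot be applied directly, because the published model depends on the key. We therefore reverse the order of sampling. We first draw the next iterate and its ciphertext, and then define the noise ciphertext as a difference. The iterates then depend on the key only through the means of Gaussians, and Lemma 2.2 removes that dependence.

*Proof.* **Experiment 0.** Generate the keys, the encrypted database and $c_0$ as in Algorithm 1. In round $t$, compute $c_t'=\mathsf{Eval}_t(c_t)$ and call its mask $a_t'$. Draw encryption randomness $(a_t,e_t)$ and an independent $e_{t+1}'\sim\mathcal D_{\rm err}$. Set
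$$y_t=\mathsf{Dec}(c_t')+e_t-e_{t+1}',\qquad w_{t+1}\sim\mathcal N(y_t,\sigma^2I_m),$$
$$c_{t+1}=\big[a_t'+a_t,\ \lfloor w_{t+1}\rceil+e_{t+1}'\big],\qquad \nu_t=c_{t+1}-c_t'.$$
Output $\mathsf{pk}$, the encrypted database, all the $\nu_t$, and $\lfloor w_T\rceil$.

The vector $\chi_t=w_{t+1}-y_t$ is Gaussian and independent of everything drawn before it. Since $y_t\in\mathcal L$, we have $\lfloor w_{t+1}\rceil=y_t+\lfloor\chi_t\rceil$. Therefore
$$\nu_t=[a_t,\lfloor\chi_t\rceil+e_t],$$
which is an honest encryption of $\chi_t$. The vectors $e_t'$ are independent of the keys and the upload. Without wraparound, $\lfloor w_T\rceil=\mathsf{Dec}(c_T)-e_T'$. So the output has the law of $\mathsf{View}(D)$, up to negligible statistical distance.

**Experiment 1.** Replace the mean $y_t$ by $G_t(w_t)$ whenever the two differ by more than $(2\Lambda+3)\zeta$.

Under Assumption 3.1, Experiment 0 has $\mathsf{Dec}(c_t)=\lfloor w_t\rceil+e_t'$, with $e_0'=0$. Thus $\|\mathsf{Dec}(c_t)-w_t\|\le2\zeta$, and
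$$\|y_t-G_t(w_t)\|\le\zeta+2\Lambda\zeta+\|e_t\|+\|e_{t+1}'\|\le(2\Lambda+3)\zeta .$$
So a replacement occurs with negligible probability.

**Experiment 2.** Always use the mean $G_t(w_t)$.

By Lemma 2.2, Experiments 1 and 2 are related by $\approx_\rho$, even for unbounded tests. Now $(w_t)$ follows (1) and is independent of the keys and of all encryption randomness. This proves the claim about $\hat w$ alone.

**Experiment 3.** Replace each $a_t$ by a uniform mask.

In secret-key mode nothing changes. In public-key mode, Experiment 2 does not use $e_t$, so it can be run from $(\mathsf{pk},s)$ and the masks $a_t$. The change is undetectable by Assumption 2.3. Now $a_t'+a_t$ is uniform given the past, so $c_1,\dots,c_T$ are fresh secret-key encryptions of $w_1,\dots,w_T$.

**Experiment 4.** Encrypt zeros in place of $D,w_1,\dots,w_T$, but still output $\lfloor w_T\rceil$.

A reduction fixes the ideal trajectory in advance, obtains the challenge ciphertexts, and computes $\nu_t=c_{t+1}-\mathsf{Eval}_t(c_t)$ without the key. So the change is undetectable by IND-CPA security.

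The keys and ciphertexts output by Experiment 4 form the required $V$. For adjacent databases,
$$\mathsf{View}(D)\approx_\rho(V,\lfloor w_T(D)\rceil)\approx_\mu(V,\lfloor w_T(D')\rceil)\approx_\rho\mathsf{View}(D').\qquad\square$$

## B Proof of Theorem 4.3 and Remaining Claims from Section 4

We must compare a test on $(U,R,\hat w)$ with the same test on $(U,R,w_T)$. For a fixed candidate output $w$, we reveal $R$ gradually and follow the probability that the test accepts. This martingale has one factor along $z$ and one orthogonal to $z$. Reweighting by the orthogonal factor leaves the training noise Gaussian, so it barely changes the density of the output at $w$. The factor along $z$ stays near 1, because otherwise the test would predict $z$.

Fix a test $\mathsf A$ and an inverse polynomial $\alpha\le1$. Put
$$v=8\gamma\ell,\qquad \epsilon_1=\rho\sqrt{2\kappa}+\rho^2/2,\qquad \epsilon_2=\sqrt{2v\kappa}+v/2 .$$
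Since $\epsilon'\le1$, we have $\rho,\gamma,v\le1$ and $2\epsilon_1+\epsilon_2\le\epsilon'$. We condition on $U$, $z$ and the secret key, except where we explicitly average over them.

### B.1 Making the Errors Predictable

Write $R_t=W_{t+1}-W_t$ for $t\le T-2$, where $W$ is an $m\times n$ Brownian motion on $[0,T-1]$ with filtration $(\mathcal F_r)$ and law $\mathbb P$. Define
$$\theta=\min\Big\{\frac12,\frac{\zeta^2}{2\sigma^2m\lambda}\Big\},\qquad I=\bigcup_{t\le T-2}[t,t+1-\theta],\qquad \xi_t=\frac{(W_{t+1-\theta}-W_t)z}{\sqrt{1-\theta}} .$$
Each coordinate of $R_tz-\xi_t$ is a centered Gaussian of variance at most $2\theta$. So $\sigma\|R_tz-\xi_t\|\le\zeta$ for all $t$, except with negligible probability.

Let $u_0=w_0$ and $u_{t+1}=G_t(u_t)+d_t+\sigma\xi_t$ for $t\le T-2$, and put $y=G_{T-1}(u_{T-1})+d_{T-1}$. Here
$$d_t=G_t(\mathsf{Dec}(c_t))-G_t(u_t)\quad(t\le T-2),\qquad d_{T-1}=\mathsf{Dec}(c_T)-G_{T-1}(u_{T-1}),$$
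except that any $d_t$ of norm above $(2\Lambda+3)\zeta$ is replaced by zero. Thus $d_t$ is $\mathcal F_t$-measurable, and $\|d_t\|\le\rho\sigma/\sqrt T$ always.

Outside a negligible event, Assumption 4.1 and induction show that $\|\mathsf{Dec}(c_t)-u_t\|\le2\zeta$, that no replacement occurs, and that $y=\mathsf{Dec}(c_T)$. We may therefore take $\hat w\sim\mathcal N(y,\sigma^2I_m)$. Lemma 2.2 now gives $\hat w\approx_\rho w_T$.

### B.2 Stability of the Output Density

For $w\in\mathbb R^m$, define
$$F_w=e^{-\|w-y\|^2/2\sigma^2},\qquad f_w=\mathbb E\,e^{-\|w-G_{T-1}(w_{T-1})\|^2/2\sigma^2},$$
where the expectation is over (1). With $Z=(2\pi\sigma^2)^{m/2}$, the conditional density of $\hat w$ is $F_w/Z$ and the density of $w_T$ is $f_w/Z$.

**Claim B.1.** Let $\mathbb Q$ be any law under which each $\xi_t$ is standard Gaussian given $\mathcal F_t$. Then for every $w$,
$$\mathbb E_{\mathbb Q}F_w\le e^{2\epsilon_1}f_w+3e^{-\kappa},\qquad f_w\le e^{2\epsilon_1}\mathbb E_{\mathbb Q}F_w+3e^{-\kappa}.$$

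*Proof.* Let $F_w^0$ be $F_w$ with $y$ replaced by $y^0=G_{T-1}(u_{T-1})$. If $F_w>e^{-\kappa}$, then $\|w-y\|<\sigma\sqrt{2\kappa}$. Since $\|y-y^0\|\le\rho\sigma$, it follows that $\|w-y^0\|^2\le\|w-y\|^2+2\sigma^2\epsilon_1$. Hence $F_w\le e^{\epsilon_1}F_w^0+e^{-\kappa}$ always. The same holds with the two exchanged.

Under $\mathbb Q$, the law of $u_{t+1}$ given $\mathcal F_t$ is $\mathcal N(G_t(u_t)+d_t,\sigma^2I_m)$. Deleting the shifts $d_t$ gives (1). By Lemma 2.2 and (3), $\mathbb E_{\mathbb Q}F_w^0\le e^{\epsilon_1}f_w+e^{-\kappa}$, and again the two may be exchanged. Combine the bounds, using $1+e^{\epsilon_1}\le3$. $\square$

### B.3 Splitting the Test's Martingale

Fix $w$ and let
$$\Psi_r=\alpha+\mathbb E[\mathsf A(U,R,w)\mid\mathcal F_r]\in[\alpha,2].$$
This is a continuous martingale. Itô's formula and differentiation of the Gaussian kernel give $d\Psi_r=\langle H_r,dW_r\rangle$, where for $r\in[t,t+1)$,
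$$H_r=\frac{\mathbb E[\mathsf A(U,R,w)\,(W_{t+1}-W_r)\mid\mathcal F_r]}{t+1-r}.\tag{4}$$
Put $K_r=H_r/\Psi_r$, and define
$$M=\int\langle K,dW\rangle,\qquad X=\int\mathbf 1_I\langle Kzz^\top,dW\rangle,\qquad Y=M-X .$$
Write $\langle M\rangle$ for quadratic variation and $\mathcal E(M)=e^{M-\langle M\rangle/2}$. The integrands of $X$ and $Y$ are orthogonal, so
$$\langle M\rangle=\langle X\rangle+\langle Y\rangle,\qquad \Psi_r=\Psi_0\,\mathcal E(X)_r\,\mathcal E(Y)_r .$$

Let $\tau$ be the first time at which one of
$$\langle M\rangle_r=\ell,\qquad |X_r|=\sqrt{2v\kappa},\qquad \langle X\rangle_r=v$$
holds, or $T-1$ if there is no such time. Let $E_1,E_2,E_3$ be the events that the respective equalities hold at $\tau$. We always have $|\log\mathcal E(X)_\tau|\le\epsilon_2$. Outside $E_1\cup E_2\cup E_3$, we have $\Psi_\tau=\alpha+\mathsf A(U,R,w)$.

For $a\in\{1/2,1\}$, define $d\mathbb Q_a=\mathcal E(aY)_\tau\,d\mathbb P$. This is a probability law because $\langle Y\rangle_\tau\le\ell$. By Girsanov's theorem, $W$ has drift
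$$a\big(K_r-\mathbf 1_I(r)K_rzz^\top\big)\mathbf 1_{r\le\tau}$$
under $\mathbb Q_a$. On $I$ this matrix annihilates $z$. Hence each $\xi_t$ is still standard Gaussian given $\mathcal F_t$, and Claim B.1 applies to $\mathbb Q_a$.

Since $\mathbb E[\Psi_\tau F_w]=\Psi_0\,\mathbb E_{\mathbb Q_1}[\mathcal E(X)_\tau F_w]$, we obtain
$$\mathbb E[\Psi_\tau F_w]\le e^{\epsilon'}\Psi_0f_w+O(e^{-\kappa}),\qquad \Psi_0f_w\le e^{\epsilon'}\mathbb E[\Psi_\tau F_w]+O(e^{-\kappa}).\tag{5}$$

### B.4 Bounding the Three Stopping Events

**The event $E_1$.** We have $\mathcal E(Y/2)=\mathcal E(Y)^{1/2}e^{\langle Y\rangle/8}$ and $\mathcal E(Y)_\tau\ge\alpha/(2e)$. On $E_1$ we also have $\langle Y\rangle_\tau\ge\ell-1$. Claim B.1 for $\mathbb Q_{1/2}$ therefore gives
$$\mathbb E[F_w\mathbf 1_{E_1}]\le O(\alpha^{-1/2}e^{-\ell/8})\,(f_w+e^{-\kappa}).\tag{6}$$

**The event $E_2$.** Since $\langle X\rangle_\tau\le v$, the exponential martingale inequality gives $\mathbb P(E_2)\le2e^{-\kappa}$.

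**The event $E_3$.** This is where the hiddenness of the seed is used.

**Claim B.2.** Averaged over the client's randomness, $\Pr(E_3)\le\mathrm{poly}(\lambda)e^{-\kappa}$, uniformly in $w$.

*Proof.* Let $H_{r,i}$ and $K_{r,i}$ denote rows. On $E_3$ we have $\langle X\rangle_\tau=v$ and $\langle M\rangle_\tau\le\ell$, so
$$\int_{I\cap[0,\tau]}\sum_{i=1}^m\Big(\langle K_{r,i},z\rangle^2-4\gamma\|K_{r,i}\|^2\Big)dr\ \ge\ v-4\gamma\ell=\frac v2 .$$
For $r\in I$, pairing a row of (4) with a unit vector shows that $\|H_{r,i}\|\le\theta^{-1/2}$. So each summand is at most $1/(\alpha^2\theta)$.

Call $(r,i)\in I\times\{1,\dots,m\}$ *good* if its summand is at least $v/(4Tm)$. The other pairs contribute at most $v/4$. Hence, on $E_3$, the good pairs have measure at least $v\alpha^2\theta/4$. Every good pair satisfies
$$|\langle H_{r,i},z\rangle|\ge2\sqrt\gamma\,\|H_{r,i}\|,\qquad \|H_{r,i}\|\ge b:=\alpha\sqrt{v/(4Tm)} .$$

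Consider the following predictor, with input $U$ and with $w$ as advice. It picks $(r,i)$ uniformly and samples $W$ at time $r$ and at all earlier integer times. It then estimates row $i$ of (4) by averaging over independent continuations of $W$, and outputs the normalized estimate. It only has to run $\mathsf A$, and needs neither the key, the seed nor the errors.

Each sample has second moment at most $n/\theta$. By Chebyshev's inequality, polynomially many samples give error at most $b\sqrt\gamma/2$ with probability at least $1/2$. For a good pair, the output then has absolute correlation with $z$ at least
$$\frac{2\sqrt\gamma-\sqrt\gamma/2}{1+\sqrt\gamma/2}\ge\sqrt\gamma .$$
So the predictor succeeds with probability at least $\Pr(E_3)\,v\alpha^2\theta/(8Tm)$. Apply Definition 4.2 with the worst $w$ for each $\lambda$. $\square$

### B.5 Completing the Proof

Let $\mathcal W=[-B-\sigma\ell,B+\sigma\ell]^m$. Both $\hat w$ and $w_T$ lie in $\mathcal W$ except with negligible probability, and
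$$\mathrm{vol}(\mathcal W)/Z\le(B/\sigma+\ell)^m=e^{\kappa-\ell}.\tag{7}$$
With expectations now including the client's randomness, up to negligible terms,
$$p_{\rm real}+\alpha=\frac1Z\int_{\mathcal W}\mathbb E[(\alpha+\mathsf A)F_w]\,dw,\qquad p_{\rm ideal}+\alpha=\frac1Z\int_{\mathcal W}\mathbb E[\Psi_0]\,f_w\,dw .$$

Replacing $\alpha+\mathsf A$ by $\Psi_\tau$ changes the first integrand by at most $2\sum_j\mathbb E[F_w\mathbf 1_{E_j}]$. By Section B.4 and $F_w\le1$, this is at most $\mathrm{negl}\cdot f_w+\mathrm{poly}(\lambda)e^{-\kappa}$. Its contribution is negligible, by (7) and $\int f_w\,dw=Z$. Integrating (5) then yields
$$p_{\rm real}+\alpha\le e^{\epsilon'}(p_{\rm ideal}+\alpha)+\mathrm{negl},$$
and the same with real and ideal exchanged. Since $\alpha$ is an arbitrary inverse polynomial, both inequalities of the theorem follow.

In the ideal triple $(U,R,w_T)$, the model is independent of the upload. By Assumption 4.1, we may replace $U$ by an upload for an adjacent database $D'$. We then replace $w_T(D)$ by $w_T(D')$ using $(\epsilon,\delta)$-DP, and return to the real view for $D'$ at the cost of a second factor $e^{\epsilon'}$. $\square$

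### B.6 Hidden Seeds and the Lower Bound

*Proof of Proposition 4.4.* (a) Replace the encrypted $z_j$ by encrypted zeros. A distinguisher that knows the $z_j$ can check whether the predictor succeeds, so the success probability changes by at most $e^{-\kappa}$. The predictor's output $x$ is now independent of $z$. For fixed $x$, the function $g=\langle x,z\rangle$ is a degree-$d$ polynomial in independent signs, with $\mathbb Eg^2=n_0^{-d}$. Hypercontractivity (O'Donnell, 2014, Theorem 9.21) gives $\|g\|_\kappa\le(\kappa-1)^{d/2}\|g\|_2$. By Markov's inequality, $\Pr[|g|\ge e(\kappa/n_0)^{d/2}]\le e^{-\kappa}$.

(b) If $\langle x,z\rangle^2\ge8\kappa/n$, then some half $s'$ of the key and the matching half $x'$ of $x$ satisfy $|\langle x',s'\rangle|\ge\sqrt{2\kappa}$. This event can be checked given $s'$. When $x$ is independent of $s'$, it has probability at most $2e^{-\kappa}$ by Hoeffding's inequality. Summing over the two halves gives success probability at most $6e^{-\kappa}$. $\square$

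*Proof of Remark 4.7.* Take exact arithmetic, $\sigma=1$, $T=2$ and $G_0=0$. Let $G_1$ be projection onto the ball of radius $m$. The projection is inactive with probability $1-o(1)$, so we may take $\hat w=R_0z+\chi$. With $r_i$ the rows of $R_0$, consider
$$S(w)=\sum_{i\ne j}w_iw_j\langle r_i,r_j\rangle .$$
On the ideal output, $S$ has mean 0 and variance $8m(m-1)n$.

On the real output, write $r_i=g_iz+r_i^\perp$. The $r_i^\perp$ are independent of $\hat w$, so they contribute mean 0 and variance $O(m^2n)$. The remainder is $\sum_{i\ne j}(\hat w_ig_i)(\hat w_jg_j)$, which has mean $m(m-1)$ and variance $O(m^3)$. When $n=o(m^2)$, Chebyshev's inequality shows that the threshold $m^2/2$ separates the two cases. $\square$

## C Proofs for Section 5

*Proof of Lemma 5.1.* Backpropagation computes (2) by a circuit of size $P^{O(1)}$ with a constant number of layers. Its gates are linear combinations with coefficients at most $P^{O(1)}$, binary products, and univariate functions. The univariate functions are $\psi,\psi',\phi_0',\phi_1'$ and $x\mapsto C'/\sqrt{\max\{x,C'^2\}}$ for $C'\in\{C,B_0\}$. All are $P^{O(1)}$-Lipschitz.

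By induction over the layers, there are constants $c_1,c_2$ with two properties. Every exact value is at most $P^{c_1}$ in magnitude. Perturbations of size $P^{-c_2}$ at all inputs and gates change every value by at most $\zeta/\sqrt m$.

By Jackson's theorem, an $L$-Lipschitz function on $[-K,K]$ has a degree-$k$ polynomial approximation with error $O(LK/k)$. So each univariate gate can be approximated to within $P^{-c_2}/2$ on $[-P^{c_1}-1,P^{c_1}+1]$ with degree $k=P^{O(1)}$. By the second property, every such gate receives an input in this interval.

Rescale the interval to $[-1,1]$ and expand the polynomial in the Chebyshev basis. Its coefficients are at most twice its supremum norm. Compute the basis from $T_{a+b}=2T_aT_b-T_{a-b}$ with $a-b\in\{0,1\}$, in depth $\lceil\log_2k\rceil$. Since $|T_j|\le1$, errors below 1 grow by at most a constant factor per level. The total amplification is $P^{O(1)}$, so a large enough $c$ keeps the evaluation error of each polynomial below $P^{-c_2}/2$. $\square$

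*Proof of Corollary 5.2.* Clipping is 1-Lipschitz, and $\nabla f_i$ is $\mathrm{poly}(\lambda)$-Lipschitz on the ball of radius $B_0$. So $\Lambda\le\mathrm{poly}(\lambda)$, we may take $B=B_0+\eta C$, and the required $\zeta$ is inverse polynomial. Apply Lemma 5.1 with error $\zeta/2$ and with $P\ge B+3+\sigma\sqrt\lambda$.

Except with negligible probability, every noise coordinate is at most $\sigma\sqrt\lambda$ in magnitude and every entry of every $R_t$ is at most $\sqrt\lambda$. Precision $O(\log\lambda)$ then keeps the error from forming and adding the noise below $\zeta/2$.

If $\|\mathsf{Dec}(c_t)\|_\infty\le P$, then step $t$ is accurate, and so $\|\mathsf{Dec}(c_{t+1})\|_\infty\le P$. Induction gives accuracy at all steps. The total variation bound follows from the statements about unbounded tests in Theorems 3.2 and 4.3, since $h_\rho(x)\le x+\rho$. $\square$

*Proof of Corollary 5.3.* Fix a client, and include in $U$ the data, sign vectors and key shares of all the others. Given these, $z$ is uniform and is determined by that client's encrypted sign vector. The proof of Proposition 4.4(a) with $d=1$ shows that $z$ is $(e^2\kappa/n,\kappa)$-hidden. Uploads for different records of that client are indistinguishable by IND-CPA security.

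Given $c_T$ and the other key shares, the client's decryption message is an efficient function of $\lfloor\mathsf{Dec}(c_T)+\chi^{(j)}\rceil$. The coalition's view is therefore an efficient randomized function of the view in Theorem 4.3. $\square$
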